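# SHARP STABILITY ESTIMATES FOR NONEXPANSIVE RETRACTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We ask how stably a nonexpansive retraction can depend on its convex range in the Hausdorff metric. For the sunny retractions of a uniformly smooth space of dimension at least two, we find the exact order of the modulus of continuity. In infinite-dimensional $L_p$ spaces, $1<p<\infty$, no choice of nonexpansive retractions has Hölder exponent above $1/2$. Hence, for $p\ge2$, the order of an estimate of Alber, Reich, and Yao is optimal among all such choices. In contrast, we construct nonexpansive retractions which are Lipschitz in the set in every normed plane, and Lipschitz up to a logarithm in $\ell_p^d$ for $1<p<\infty$, $p\ne2$.

## 1. Preliminaries

Throughout, $B$ is a real Banach space of dimension at least two, $\|\cdot\|_*$ is the dual norm, and $\mathcal H$ is the Hausdorff distance. If $B$ is smooth, $J$ denotes its normalized duality mapping. The moduli of convexity and smoothness are

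$$\delta_B(\epsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\},$$

$$\rho_B(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$

The function $\rho_B$ is a convex increasing bijection of $[0,\infty)$, and $\rho_B(\tau)\le\tau$. In $L_p$ spaces, $1<p<\infty$, it has order $\tau^{\min\{p,2\}}$ at zero [12].

*Definition 1.1.* A retraction onto $G\subset B$ is a mapping $R:B\to G$ which fixes every point of $G$. It is sunny if $R(Rx+t(x-Rx))=Rx$ for all $x$ and all $t\ge0$. We write $\mathcal N(B)$ for the class of nonempty closed convex sets which admit a nonexpansive retraction.

Every nonexpansive retraction onto $G$ satisfies

$$\|x-Rx\|\le2\operatorname{dist}(x,G).\tag{1.1}$$

We use the following results of Bruck [6, 7] and Reich [15, 16].

**PROPOSITION 1.2.** *Let $B$ be uniformly smooth. Each $G\in\mathcal N(B)$ admits exactly one sunny nonexpansive retraction $Q_G$. It is characterized, among mappings of $B$ into $G$, by*

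$$\langle x-Q_Gx,\ J(y-Q_Gx)\rangle\le0\qquad\forall x\in B,\ y\in G.\tag{1.2}$$

*If $B$ is also strictly convex, then $\mathcal N(B)$ is closed under nonempty finite intersections.*

*Definition 1.3.* A system of retractions $R$ assigns a nonexpansive retraction $R_G$ to each $G\in\mathcal N(B)$. Its modulus is

$$\mu_R(\sigma)=\sup\{\|R_Gx-R_{G'}x\|:\ \mathcal H(G,G')\le\sigma,\ \operatorname{dist}(x,G)\le1,\ \operatorname{dist}(x,G')\le1\}.$$

Alber, Reich, and Yao [1, Lemma 3.4] proved an estimate for the sunny system $Q$ which, in this notation, gives

$$\mu_Q(\sigma)=O\Big(\sqrt{\rho_B(\sigma)/\sigma}\Big)\qquad(\sigma\to0).\tag{1.3}$$

They used it to compare iterative methods with exact and perturbed constraint sets. In $L_p$, its exponent is $\frac12\min\{p-1,1\}$. Their basic method [1, (3.1)] allows any nonexpansive retraction. One can therefore try to improve (1.3) either by a better estimate or by a better system. We prove the following.

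(i) In every uniformly smooth space, $\mu_Q(\sigma)$ has exact order $\sigma/\rho_B^{-1}(\sigma)$ (Theorem 2.1). In $L_p$, $1<p<2$, this raises the exponent from $(p-1)/2$ to $(p-1)/p$.

(ii) In every infinite-dimensional $L_p$ space, $1<p<\infty$, every system satisfies $\mu_R(\sigma)\ge c\sqrt\sigma$ for $\sigma\le1$, with $c=c(p)>0$ (Corollary 3.3). For $p\ge2$, this matches (1.3).

(iii) Every normed plane has a system with $\mu_R(\sigma)\le8\sigma$ (Theorem 4.1). For $1<p<\infty$, $p\ne2$, the space $\ell_p^d$ has a system with $\mu_R(\sigma)=O(\sigma\log(1/\sigma))$, the constant depending on $p$ and $d$ (Theorem 4.3).

Related questions have been studied for other kinds of mappings. The dependence of nearest points on the set in uniformly convex spaces is treated in [18], and the Hilbert case of (i) is classical. In finite dimension, the Steiner point yields retractions which are Lipschitz in both the point and the set, but the Lipschitz constant obtained in the point exceeds one [3, Chapter 9]. Nonexpansive retractions onto closed convex sets in normed planes were constructed by Karlovitz [10]; our contribution there is the dependence on the set.

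Obstructions to Lipschitz selection in infinite dimension go back to Lindenstrauss [11]; see also [14]. Those arguments have all convex bodies at their disposal. They do not give (ii) for $p\ne2$, because the members of $\mathcal N(\ell_p^d)$ are cut out by inequalities in only two variables (Lemma 4.2).

## 2. Sunny retractions

**THEOREM 2.1.** *Let $B$ be uniformly smooth, and let $\sigma,r>0$. If $G,G'\in\mathcal N(B)$, $\mathcal H(G,G')\le\sigma$, and $x$ is within distance $r$ of both sets, then*

$$\|Q_Gx-Q_{G'}x\|\le\frac{16\sigma}{\rho_B^{-1}(\sigma/r)}.\tag{2.1}$$

*Moreover, for $0<\sigma\le\rho_B(1/5)$,*

$$\frac4{25}\,\frac{\sigma}{\rho_B^{-1}(\sigma)}\le\mu_Q(\sigma)\le16\,\frac{\sigma}{\rho_B^{-1}(\sigma)}.\tag{2.2}$$

*Proof.* Put $a=Q_Gx$, $b=Q_{G'}x$, $u=b-a$, and $D=\|u\|$. We may assume that $D>0$, and we set $f=Ju/D$. For every $v\in B$,

$$D+\langle v,f\rangle\le\|u+v\|\le D+\langle v,f\rangle+2D\rho_B(\|v\|/D).\tag{2.3}$$

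The second inequality follows from the definition of $\rho_B$ and the first inequality applied to $-v$.

Since $B$ is reflexive, there is $e$ with $\|e\|\le\sigma$ and $b+e\in G$. Let $w=\sigma(x-a)/(2r)$, so that $\|w\|\le\sigma$ by (1.1). By (1.2), $\langle w,J(u+e)\rangle\le0$, and hence $\|u+e\|\le\|u+e-w\|$. Applying (2.3) to both sides, we obtain

$$\frac{\sigma}{2r}\langle x-a,f\rangle\le2D\rho_B(2\sigma/D).$$

Interchanging the sets gives the same bound for $\frac{\sigma}{2r}\langle b-x,f\rangle$. We add the two bounds and use $\langle b-a,f\rangle=D$ to get

$$\sigma/r\le8\rho_B(2\sigma/D)\le\rho_B(16\sigma/D).$$

This proves (2.1) and the upper bound in (2.2).

For the lower bound, let $\tau=\rho_B^{-1}(\sigma)\le1/5$ and $h=\sigma/\tau$. Choose unit vectors $u,v$ such that $u_\pm=u\pm\tau v$ satisfy $\|u_+\|+\|u_-\|\ge2+\sigma$. Put $f_\pm=Ju_\pm/\|u_\pm\|$. Since $\|u_\pm\|\le1\pm\tau\langle v,f_\pm\rangle$, we have

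$$\eta:=\langle v,f_+-f_-\rangle\ge h.$$

Also, $\langle u_+,f_--f_+\rangle\le0$, so

$$0\le\langle u_-,f_--f_+\rangle\le\langle u_--u_+,f_--f_+\rangle=2\tau\eta.$$

The point $x=\frac12\big(v-\langle v,f_-\rangle u_-/\|u_-\|\big)$ therefore satisfies

$$\|x\|\le1,\qquad\langle x,f_-\rangle=0,\qquad\langle x,f_+\rangle\ge\frac12\Big(\eta-\frac{2\tau\eta}{1-\tau}\Big)\ge\frac h4.$$

Consider the segments $G_\pm=[0,hu_\pm/5]$. Their lengths $l_\pm$ lie in $[4h/25,6h/25]$, and $\mathcal H(G_+,G_-)\le2\tau h/5\le\sigma$. The mapping

$$y\mapsto\min\{\max\{\langle y,f_\pm\rangle,0\},l_\pm\}\,\frac{u_\pm}{\|u_\pm\|}$$

is a nonexpansive retraction onto $G_\pm$ and satisfies (1.2). Thus $Q_{G_-}x=0$ and $\|Q_{G_+}x\|=l_+\ge4h/25$. □

In particular, the exact exponent of the sunny system is $\min\{1/2,1-1/p\}$ in every $L_p$ space of dimension at least two, $1<p<\infty$. For other systems the dimension matters.

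## 3. Arbitrary retractions in infinite-dimensional spaces

Our examples consist of functions of a Gaussian vector whose gradients lie in a prescribed convex set. Such a condition can be expressed by inequalities between pairs of function values. It nevertheless imposes a constraint in many variables on the mean gradient. The next lemma shows that pairwise inequalities define admissible sets.

**LEMMA 3.1.** *Let $S$ be a finite probability space whose points have positive mass, and let $1<p<\infty$. Every nonempty subset of $L_p(S)$ defined by inequalities*

$$|\varphi(s)|\le1,\qquad\varphi(s)-\varphi(s')\le c(s,s')\quad(s\ne s')$$

*belongs to $\mathcal N(L_p(S))$.*

*Proof.* The set is a finite intersection of half-spaces. The nearest point projection in $L_2(S)$ onto one of them is continuous and piecewise affine. Its linear parts are the identity and one of two operators: the conditional expectation which merges $s$ and $s'$, or the operator which sets $\varphi(s)$ equal to zero. All of these have norm at most one on $L_p(S)$, so the projection is nonexpansive in $L_p(S)$. The cyclic products of the projections converge pointwise to a mapping into the intersection [5]. This limit is a nonexpansive retraction. □

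**THEOREM 3.2.** *For each $1<p<\infty$ there is $c_p>0$ with the following property. Given $\Lambda\ge1$ and $0<\sigma\le1$, there exist $d$, a point $x$, and finitely many sets $G_\epsilon\in\mathcal N(\ell_p^d)$, all in the unit ball of $\ell_p^d$, such that $\operatorname{dist}(x,G_\epsilon)\le1$ and the following holds. Whenever points $y_\epsilon\in G_\epsilon$ satisfy*

$$\|x-y_\epsilon\|\le\Lambda\operatorname{dist}(x,G_\epsilon),\tag{3.1}$$

*there are indices $\epsilon,\epsilon'$ with*

$$\mathcal H(G_\epsilon,G_{\epsilon'})\le\sigma,\qquad\|y_\epsilon-y_{\epsilon'}\|\ge c_p\Lambda^{-1}\sqrt\sigma.$$

*Proof.* Let $q=p/(p-1)$, and let $\gamma_s$ be the $L_s$ norm of a standard Gaussian variable. Then $\gamma_p\gamma_q\ge1$ and $\gamma_q\ge\sqrt{2/\pi}$. Set

$$C=4(3+2\gamma_p),\quad n=\lceil C/\sigma\rceil,\quad\eta=\frac1{12\Lambda\gamma_p\gamma_q},\quad b=\frac\eta{\sqrt n},\quad\beta=\frac b{32\gamma_q}.$$

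Let $g=(g_0,\dots,g_n)$ be a standard Gaussian vector. Choose a random vector $\bar g$ which takes finitely many values, each with positive probability, and satisfies

$$(\mathbb E|g-\bar g|^p)^{1/p}\le\beta,$$

where $|\cdot|$ is the Euclidean norm. Let $S$ be its set of values. The random variables $\varphi(\bar g)$ form a space $L_p(S)$ isometric to $\ell_p^d$, with $d=|S|$.

*The sets.* For $\epsilon\in\{-1,1\}^n$, define

$$K_\epsilon=\Big\{a\in\mathbb R^{n+1}:\ 0\le a_0\le1,\ \ |a_i|\le b\ (1\le i\le n),\ \ \sum_{i=1}^n\epsilon_ia_i\ge\frac{nb}2a_0\Big\}.$$

This convex set contains $0$ and $a^\epsilon=(1,b\epsilon)$, and it lies in the Euclidean ball of radius $2$. Let $k_\epsilon\ge0$ be its support function. Let $F_\epsilon$ consist of the functions $f:\mathbb R^{n+1}\to[-1,1]$ such that

$$f(\xi)-f(\xi')\le k_\epsilon(\xi-\xi')\qquad\forall\xi,\xi'.\tag{3.2}$$

Write $\chi(t)=\max\{-1,\min\{t,1\}\}$. Since $k_\epsilon\ge0$, composition with $\chi$ preserves (3.2). We take

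$$G_\epsilon=\{f(\bar g):f\in F_\epsilon\},\qquad x=\chi(\bar g_0).$$

If $\varphi:S\to[-1,1]$ satisfies (3.2) on $S$, then

$$\xi\mapsto\chi\Big(\min_{s\in S}\{\varphi(s)+k_\epsilon(\xi-s)\}\Big)$$

extends it to a member of $F_\epsilon$. Thus $G_\epsilon$ has the form in Lemma 3.1 and belongs to $\mathcal N(L_p(S))$.

The members of $F_\epsilon$ are $2$-Lipschitz, so

$$\|f(g)-f(\bar g)\|_p\le2\beta\qquad(f\in F_\epsilon).\tag{3.3}$$

Since $\chi(\langle a^\epsilon,\bar g\rangle)\in G_\epsilon$, we also have

$$\operatorname{dist}(x,G_\epsilon)\le\Big\|b\sum_{i=1}^n\epsilon_i\bar g_i\Big\|_p\le\eta(\gamma_p+\beta)\le1.\tag{3.4}$$

*Neighboring sets are close.* Suppose that $\epsilon$ and $\epsilon'$ differ in one coordinate. The linear form $\sum_i\epsilon_i'a_i-nba_0/2$ is at least $-2b$ on $K_\epsilon$ and equals $nb/2$ at $a^{\epsilon'}$. Hence, with $t=4/n$,

$$(1-t)K_\epsilon+ta^{\epsilon'}\subset K_{\epsilon'}.$$

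For $f\in F_\epsilon$, the function $\tilde f=\chi\big((1-t)f+t\langle a^{\epsilon'},\cdot\rangle\big)$ therefore belongs to $F_{\epsilon'}$. It satisfies

$$\|\tilde f(\bar g)-f(\bar g)\|_p\le t\,\|\langle a^{\epsilon'},\bar g\rangle-f(\bar g)\|_p\le t(2\gamma_p+2\beta+1)\le C/n.$$

By symmetry, $\mathcal H(G_\epsilon,G_{\epsilon'})\le\sigma$.

*Some neighboring points are far apart.* Let $y_\epsilon=f_\epsilon(\bar g)$ satisfy (3.1), with $f_\epsilon\in F_\epsilon$. By (3.2), $\nabla f_\epsilon\in K_\epsilon$ wherever the gradient exists. Gaussian integration by parts gives

$$m(\epsilon):=\mathbb E[f_\epsilon(g)g]=\mathbb E\nabla f_\epsilon(g)\in K_\epsilon.\tag{3.5}$$

From (3.1), (3.3), and (3.4),

$$\|f_\epsilon(g)-\chi(g_0)\|_p\le\Lambda\eta(\gamma_p+\beta)+3\beta\le\Lambda\eta\gamma_p+4\beta.$$

Now $\mathbb E[\chi(g_0)g_0]=\mathbb P(|g_0|<1)>2/3$. Hölder's inequality yields

$$m_0(\epsilon)\ge\frac23-\frac1{12}-\frac b8\ge\frac12.$$

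It follows from (3.5) that $\sum_{i=1}^n\epsilon_im_i(\epsilon)\ge nb/4$ for every $\epsilon$.

Average this inequality over $\epsilon$. For some $i$, the mean of $\epsilon_im_i(\epsilon)$ is at least $b/4$. Pairing the sign vectors along the $i$th coordinate, we find neighbors $\epsilon,\epsilon'$ with $m_i(\epsilon)-m_i(\epsilon')\ge b/2$. By Hölder's inequality and (3.3),

$$\|y_\epsilon-y_{\epsilon'}\|_p\ge\frac b{2\gamma_q}-4\beta=\frac{3\eta}{8\gamma_q\sqrt n}.$$

Since $n\le2C/\sigma$, the theorem follows. □

The averaging at the end of the proof is in the spirit of the nonextension arguments in [9, 11]. The use of a high-dimensional probability space was suggested by the lower bound for the cut-matching game in [13].

**COROLLARY 3.3.** *Let $B$ be an infinite-dimensional $L_p$ space, $1<p<\infty$. Every system of retractions satisfies*

$$\mu_R(\sigma)\ge\tfrac12c_p\sqrt\sigma\qquad(0<\sigma\le1).$$

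*If $p\ge2$, then $\inf_R\mu_R(\sigma)$ has exact order $\sqrt\sigma$ as $\sigma\to0$, and the sunny system attains this order.*

*Proof.* Any $d$ disjointly supported unit vectors span an isometric copy of $\ell_p^d$ which is the range of a norm-one projection. The sets of Theorem 3.2 may thus be regarded as members of $\mathcal N(B)$. By (1.1), the points $y_\epsilon=R_{G_\epsilon}x$ satisfy (3.1) with $\Lambda=2$. The upper bound for $p\ge2$ is given by Theorem 2.1. □

*Remark 3.4.* Only (3.1) was used. The same order of lower bound therefore holds for $L$-Lipschitz retractions with any fixed $L$, on taking $\Lambda=L+1$.

## 4. Retractions in finite-dimensional spaces

We begin with the plane. From a point $x$ outside a smooth convex body, draw the two tangents, which touch the body at $a$ and $b$. We send $x$ to the point $z$ of the visible arc for which

$$\|x-a\|-\operatorname{length}(\text{arc }az)=\|x-b\|-\operatorname{length}(\text{arc }zb).$$

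This rule is related to the string construction in the theory of billiards [19]. The proof uses its expression in terms of support functions.

**THEOREM 4.1.** *Let $B$ be any normed plane. One can assign to every nonempty closed convex set $G\subset B$ a retraction $R_G$ onto $G$ so that*

$$\|R_Gx-R_{G'}y\|\le\|x-y\|+8\mathcal H(G,G')\qquad\forall x,y\in B.\tag{4.1}$$

*For bounded sets, the constant $8$ can be replaced by $4$.*

*Proof.* Identify $B$ and $B^*$ with $\mathbb R^2$, and put $e(\theta)=(\cos\theta,\sin\theta)$. Call a compact convex set $G$ regular if its support function $s(\theta)=\max_{y\in G}\langle y,e(\theta)\rangle$ is smooth and $s+s''>0$. Its boundary is then parametrized by $c=se+s'e'$, and $c'=(s+s'')e'$. Regular sets are dense among compact convex sets: convolve $s$ in $\theta$ and add a small constant. This operation preserves central symmetry.

Assume first that the dual unit ball is regular. Let $j(\theta)$ be its boundary point with outer normal $e'(\theta)$. Then

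$$\|j\|_*=1,\qquad\langle e',j\rangle=\|e'\|,\qquad j'=-me,$$

where $m$ is a smooth positive function. By Gołąb's theorem, a unit circle has length at most $8$ in its own norm [20, Chapter 4]. Applied to $B^*$, this gives

$$\int_\theta^{\theta+\pi}m\|e\|_*\le4.\tag{4.2}$$

For every vector $v$ and every angle, we also have

$$\|v\|\le|\langle v,j\rangle|+2\frac{|\langle v,e\rangle|}{\|e\|_*}.\tag{4.3}$$

To see this, choose $v_0$ with $\langle v_0,e\rangle=\langle v,e\rangle$ and $\|v_0\|=|\langle v,e\rangle|/\|e\|_*$. Then $v-v_0$ is parallel to $e'$, so $\|v-v_0\|=|\langle v-v_0,j\rangle|\le|\langle v,j\rangle|+\|v_0\|$.

*The retraction onto a regular set.* Set $R_Gx=x$ for $x\in G$. For $x\notin G$, let $w(\theta)=\langle x,e(\theta)\rangle-s(\theta)$. The functionals which strictly separate $x$ from $G$ form an open convex cone. Hence, modulo $2\pi$, the set $\{w>0\}$ is an interval $(\alpha,\beta)$ of length at most $\pi$. Since $x-c=we+w'e'$ never vanishes, $w'(\alpha)>0>w'(\beta)$. For every $y\in G$ we have $w\le\langle x-y,e\rangle$, and so

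$$0\le\int_\alpha^\beta wm\le\langle x-y,j(\alpha)-j(\beta)\rangle\le2\|x-y\|.\tag{4.4}$$

For real $\zeta$, define

$$\Psi(\zeta)=\langle c(\zeta)-x,j(\zeta)\rangle-\frac12\int_\alpha^\zeta wm+\frac12\int_\zeta^\beta wm.$$

Since $\langle c-x,j'\rangle=wm$, we get $\Psi'=(s+s'')\|e'\|>0$. By (4.4),

$$\Psi(\alpha)=-\|x-c(\alpha)\|+\frac12\int_\alpha^\beta wm\le0,\qquad\Psi(\beta)=\|x-c(\beta)\|-\frac12\int_\alpha^\beta wm\ge0.$$

Thus $\Psi$ has a unique zero $\zeta$, which lies in $[\alpha,\beta]$. We put $R_Gx=c(\zeta)$.

By (4.4), $|\langle x-R_Gx,j(\zeta)\rangle|\le\operatorname{dist}(x,G)$. Moreover, $0\le w(\zeta)\le\|e(\zeta)\|_*\operatorname{dist}(x,G)$. Hence (4.3) gives

$$\|x-R_Gx\|\le3\operatorname{dist}(x,G).\tag{4.5}$$

*The Lipschitz estimate.* Let $G_0,G_1$ be regular, and let $\sigma=\mathcal H(G_0,G_1)$. For $0\le t\le1$, put

$$G_t=(1-t)G_0+tG_1,\qquad x_t=(1-t)x_0+tx_1,\qquad z_t=R_{G_t}x_t.$$

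Dots denote derivatives in $t$. The support function $s_t$ is affine in $t$, and $|\dot s|\le\sigma\|e\|_*$.

The set of $t$ for which $x_t\in G_t$ is a closed interval, possibly empty or degenerate, on which $z_t=x_t$. Outside it, the implicit function theorem shows that $\alpha,\beta,\zeta$ are locally smooth in $t$. By (4.5), $z_t$ is continuous on $[0,1]$.

Differentiate the equation $\Psi(\zeta)=0$ outside that interval. The terms containing $\dot\zeta$ explicitly cancel, and those containing $\dot\alpha,\dot\beta$ vanish because $w(\alpha)=w(\beta)=0$. What remains is

$$\langle\dot z-\dot x,j(\zeta)\rangle=\frac12\Big(\int_\alpha^\zeta-\int_\zeta^\beta\Big)(\langle\dot x,e\rangle-\dot s)\,m.$$

Since $me=-j'$, this becomes

$$\langle\dot z,j(\zeta)\rangle=\frac12\langle\dot x,j(\alpha)+j(\beta)\rangle-\frac12\Big(\int_\alpha^\zeta-\int_\zeta^\beta\Big)\dot s\,m.$$

By (4.2), the right-hand side has absolute value at most $\|\dot x\|+2\sigma$.

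Differentiating $\langle z_t,e(\zeta)\rangle=s_t(\zeta)$, and using $\langle z_t,e'(\zeta)\rangle=s_t'(\zeta)$, we find $\langle\dot z,e(\zeta)\rangle=\dot s(\zeta)$. Now (4.3) yields $\|\dot z\|\le\|\dot x\|+4\sigma$. Integration gives

$$\|R_{G_0}x_0-R_{G_1}x_1\|\le\|x_0-x_1\|+4\mathcal H(G_0,G_1).\tag{4.6}$$

*General sets and norms.* By (4.6), the assignment extends continuously to all nonempty compact convex sets. The limits take values in the respective sets and satisfy (4.5) and (4.6), so they are retractions.

An arbitrary norm is a limit of norms with regular dual balls. For each $G$ and $x$, take the limit of the corresponding points $R_Gx\in G$ along a fixed free ultrafilter. This preserves (4.6) and the retraction property.

Finally, for unbounded $G$, let $G^k=\{y\in G:\|y\|\le k\}$. The points $R_{G^k}x$ are defined for large $k$ and are bounded by (1.1). Let $R_Gx$ be their limit along the ultrafilter. This defines a retraction onto $G$.

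Suppose that $\mathcal H(G,G')=\sigma<\infty$, and fix $o\in G'$. Given $y\in G^k$, choose $y'\in G'$ with $\|y-y'\|\le\sigma$. For large $k$, put $\lambda=\sigma/(k+\sigma-\|o\|)$. The point $(1-\lambda)y'+\lambda o$ belongs to $(G')^k$. Its distance from $y$ is at most $\sigma+\lambda(k+\sigma+\|o\|)$, which tends to $2\sigma$. By symmetry, $\limsup_k\mathcal H(G^k,(G')^k)\le2\sigma$, and (4.1) follows. □

To pass to $\ell_p^d$ we need the structure of its retracts. The description by half-spaces goes back to Davis and Enflo [8]; we include a proof of the form we use.

**LEMMA 4.2.** *Let $1<p<\infty$, $p\ne2$. Every $G\in\mathcal N(\ell_p^d)$ is defined by linear inequalities, each involving at most two coordinates. Consequently, $G$ contains the coordinatewise median of any three of its points.*

*Proof.* For $z\in G$, let $C_z$ be the closure of $\bigcup_{k\ge1}k(G-z)$. A subsequence of the mappings $x\mapsto k(Q_G(z+x/k)-z)$ converges locally uniformly to a nonexpansive retraction onto $C_z$. By Proposition 1.2, the subspace $E_z=C_z\cap(-C_z)$ belongs to $\mathcal N(\ell_p^d)$.

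By (1.2), $Q_{E_z}x$ is the unique $y\in E_z$ such that $\langle x-y,J\xi\rangle=0$ for all $\xi\in E_z$. Thus $Q_{E_z}$ is linear. The range of a linear contractive projection in $\ell_p^d$, $p\ne2$, has a basis of disjointly supported vectors (see [2] and [12, Volume I, Theorem 2.a.4]). Hence every $E_z$ has such a basis.

First take $z$ in the relative interior of $G$. Then $E_z$ is the direction space $E$ of the affine hull of $G$. Let $u_1,\dots,u_k$ be its disjointly supported basis. The space $E$ is defined by equations in at most two coordinates. The coefficient of each $u_l$ in a vector of $E$ is a fixed multiple of one coordinate of that vector.

Next let $z$ be a relative boundary point with a unique supporting hyperplane in the affine hull. Then $C_z$ is a half-space of $E$, bounded by $E_z$. The $k-1$ basis vectors of $E_z$ involve disjoint nonempty subsets of $\{u_1,\dots,u_k\}$. Either all these subsets are singletons, or one is a pair and the rest are singletons. In both cases, $E_z$ is defined within $E$ by an equation in at most two coordinates. Within its affine hull, $G$ is the intersection of the half-spaces $z+C_z$ at such points [17, Theorem 18.8]. This proves the first assertion.

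For the second, suppose that three points satisfy $ax_i+bx_j\le c$. After changing signs of coordinates, we may assume that $a,b\ge0$. At least two of the points have $i$th coordinate no smaller than the median, and the same is true of the $j$th coordinate. One point has both properties, so the median satisfies the inequality. □

**THEOREM 4.3.** *Let $1<p<\infty$, $p\ne2$, and $d\ge2$. There are a constant $C=C(p,d)$ and a system of retractions in $B=\ell_p^d$ such that*

$$\|R_Gx-R_{G'}x\|\le C\sigma\log\Big(2+\frac{\operatorname{dist}(x,G)}\sigma\Big)$$

*whenever $x\in B$, $G,G'\in\mathcal N(B)$, $\sigma>0$, and $\mathcal H(G,G')\le\sigma$.*

*Proof.* For each of the $N=\binom d2$ pairs $I$ of coordinates, let $G_I\subset\ell_p^2$ be the closure of the corresponding projection of $G$. Let $S_I$ apply the retraction of Theorem 4.1 onto $G_I$ in these two coordinates and leave the others unchanged. Define

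$$T_Gx=\frac1N\sum_I\frac{x+S_Ix}2.$$

The mappings $S_I$ and $T_G$ are nonexpansive and fix $G$ pointwise. Since $\mathcal H(G_I,G_I')\le\sigma$, we have

$$\|T_Gx-T_{G'}x\|\le4\sigma.\tag{4.7}$$

We claim that

$$\max_I\|x-S_Ix\|\ge d^{-1/p}\operatorname{dist}(x,G).\tag{4.8}$$

We use the majority argument of Baker and Pixley [4]. Let $\eta$ exceed the left-hand side. For every pair of coordinates, some point of $G$ is within $\eta$ of $x$ in each of them. Suppose that this holds for all sets of $k\ge2$ coordinates, and consider a set of $k+1$ coordinates. Omit three different coordinates in turn, and take the median of the three resulting points. It belongs to $G$ by Lemma 4.2, and it is within $\eta$ of $x$ in all $k+1$ coordinates. By induction, $\operatorname{dist}(x,G)\le d^{1/p}\eta$, which proves (4.8).

Let $y\in G$ be nearest to $x$, and put $r=\|x-y\|$. All the points $S_Ix$ lie within $r$ of $y$. Applying uniform convexity to a pair which attains the maximum in (4.8), we obtain

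$$\operatorname{dist}(T_Gx,G)\le\|T_Gx-y\|\le\kappa r,\qquad\kappa=1-\frac{\delta_B(d^{-1/p})}N\in(0,1).$$

Hence $\operatorname{dist}(T_G^nx,G)\le\kappa^nr$. Since $T_G$ is nonexpansive and fixes $G$, it follows that $\|T_G^kx-T_G^nx\|\le2\kappa^nr$ for $k\ge n$. Thus $R_G=\lim_nT_G^n$ exists and is a nonexpansive retraction onto $G$.

By (4.7) and the inequality $\operatorname{dist}(x,G')\le r+\sigma$,

$$\|R_Gx-R_{G'}x\|\le4n\sigma+2\kappa^n(2r+\sigma)\qquad\forall n.$$

Take $n=\lceil\log(2+r/\sigma)/\log(1/\kappa)\rceil$. The last term is then at most $4\sigma$, and the estimate follows. □

We now return to the exact and perturbed successive approximations of [1, (3.42) and (3.46)], written for a general system:

$$x_{n+1}=R_GAx_n,\qquad z_{n+1}=R_{G_{n+1}}Az_n,\qquad z_0=x_0.\tag{4.9}$$

**COROLLARY 4.4.** (i) *Let $B$ be a normed plane with the system of Theorem 4.1, and let $\mathcal H(G_n,G)\le\sigma$ for all $n$. Suppose that $x_0\in G$, that the domain of $A$ contains $G$ and all $G_n$, and that*

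$$\|Ax-Ay\|\le\|x-y\|-\psi(\|x-y\|),$$

*where $\psi$ is an increasing bijection of $[0,\infty)$. Then $\|z_n-x_n\|\le\psi^{-1}(8\sigma)+8\sigma$ for all $n$.*

(ii) *Let $B$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, with any system of retractions, and let $0<\sigma\le1$. There are $G,G'\in\mathcal N(B)$ in the unit ball with $\mathcal H(G,G')\le\sigma$, and a linear mapping $A$ with $\|A\|\le0.9^{1/p}$, with the following property. The fixed point of $A$ lies in $G\cap G'$, and for some $x_0\in G\cap G'$, the sequences (4.9) with $G_n=G'$ satisfy $\|z_1-x_1\|\ge\frac12c_p\sqrt\sigma$.*

*Proof.* In (i), the numbers $\lambda_n=\|z_n-x_n\|$ satisfy $\lambda_{n+1}\le\lambda_n-\psi(\lambda_n)+8\sigma$. They can increase only when $\lambda_n<\psi^{-1}(8\sigma)$, and then by at most $8\sigma$.

For (ii), take the point $x$ and the two sets obtained in the proof of Corollary 3.3. Both sets contain the constant functions $0$ and $\mathbf1$ of $L_p(S)$. Also, $\|x\|^p\le\mathbb E|x|\le\sqrt{2/\pi}+\beta<0.9$. Put $Ay=\langle y,J\mathbf1\rangle x$ and $x_0=\mathbf1$. Then $x_1=R_Gx$ and $z_1=R_{G'}x$. □

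Part (ii) concerns the distance between the two trajectories; it does not assert that either fails to converge.

*Remark 4.5.* For infinite-dimensional $L_p$ with $1<p<2$, our results place the best exponent over all systems between $1-1/p$ and $1/2$, but do not determine it. Condition (3.1) alone cannot lower the bound $1/2$, because nearest point projections attain that exponent in these spaces (cf. [18]). We also do not know whether the logarithm in Theorem 4.3 is necessary for $d\ge3$.
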